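# Sharp decay of fractional Laplacians and heat kernels on directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the entries of the fractional Laplacian $L^\alpha$, $0<\alpha<1$, of a finite weighted digraph in terms of the directed distance $d$. For arbitrary digraphs of given maximum out-degree we find the exact worst case, which has order $d^{-\alpha}$. If the digraph is balanced, with weights at most $w$ and opposite weights differing by at most $\delta\le w$, the worst case for fixed $\alpha$ has order $d^{-1}(w/d^2+\delta/d)^\alpha$, whatever the degrees. The heat kernel of a balanced digraph never exceeds $d^{-1/2}$, for any weights. For weights at most $w$, its worst case at time $t$ has order $d^{-1/2}\min\{1,wt/d\}$ over balanced digraphs and $d^{-1}\min\{1,wt/d^2\}$ over undirected graphs. Decay bounds for $\exp(-tL^\alpha)$ and for all Bernstein functions of $L$ follow.

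*Keywords:* directed networks, nonlocal dynamics, matrix functions, heat kernel, power law decay.

## 1. Introduction

Replacing the Laplacian $L$ of a network by a power $L^\alpha$, $0<\alpha<1$, produces a random walk that can reach distant nodes in one step [9]. The rates of these jumps are the moduli of the off-diagonal entries of $L^\alpha$. Their decay with the distance therefore measures how nonlocal the dynamics is.

Benzi, Bertaccini, Durastante and Simunec [1] used Jackson's theorem to show that, on an undirected graph, nodes at distance $d\ge2$ satisfy
$$|(L^\alpha)_{ij}|\le (1+\pi^2/2)\,(\rho(L)/2)^\alpha\,(d-1)^{-\alpha},$$
where $\rho(L)$ is the spectral radius. They also obtained a corresponding bound for $\exp(-tL^\alpha)$. Schweitzer [11] raised the exponent to $2\alpha$ and conjectured $4\alpha$; his estimate is the one quoted in the recent work [3].

Both arguments need a symmetric matrix. Fractional dynamics on digraphs is studied in [1, 7], but the extension of the decay bounds is left open in [1]. The obstacle identified there is that the numerical range of $L$ can contain the branch point of $x^\alpha$ in its interior.

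Our first goal is to solve this problem. We use the signs of the entries of $L$ in place of polynomial approximation. On an arbitrary digraph the sharp exponent is $\alpha$, and the bound must involve the degrees. On a *balanced* digraph, where in-degree and out-degree agree at every node, we prove
$$|(L^\alpha)_{ij}|\le \frac{4}{\pi d}\,\min\Big\{\frac wd,\ 125\Big(\frac w{d^2}+\frac\delta d\Big)\Big\}^{\alpha}. \tag{1.1}$$
Here $w$ bounds the weights and $\delta\le w$ bounds $|w_{ab}-w_{ba}|$. For fixed $\alpha$, this has the optimal order in $d$, $w$ and $\delta$ simultaneously.

The resulting exponent $1+\alpha$ for balanced digraphs already exceeds the exponent of [11] for undirected graphs. It improves to $1+2\alpha$ when $\delta\lesssim w/d$. As a by-product, the rate conjectured in [11] holds exactly when $\alpha\le1/2$.

Our second goal is to bound the heat kernel $e^{-tL}$ at each fixed time, which (1.1) does not do. Gaussian estimates for graphs with unbounded degrees, such as [4, 6], concern symmetric weights and use metrics adapted to the degrees. The closest result that uses only the graph distance is the "sharing tea" theorem of Gollin et al. [5], which implies $(e^{-tL})_{ij}\le1/(d+1)$ on undirected graphs.

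We show that its analogue for balanced digraphs is $d^{-1/2}$. For bounded weights, we then determine the worst case in both classes at every time, up to absolute constants.

Section 2 collects integral formulas. Section 3 treats $L^\alpha$ and Section 4 the heat kernel. Section 5 proves sharpness, and Section 6 gives two applications.

### 1.1 Preliminaries and notation

Let $G=(V,E,W)$ be a finite weighted digraph without loops, with $w_{ab}>0$ exactly when $(a,b)\in E$. Put $\deg(a)=\sum_bw_{ab}$ and $L=\operatorname{diag}(\deg)-W$. We fix numbers $\Delta>0$, $w>0$ and $0\le\delta\le w$ such that, for all $a,b$,
$$\deg(a)\le\Delta,\qquad w_{ab}\le w,\qquad |w_{ab}-w_{ba}|\le\delta .$$
Undirected graphs are those for which $\delta=0$ is admissible. For them one may take $w=\rho(L)/2$, and for unweighted graphs one may take $w=1$.

We write $d(i,j)$ for the length of a shortest directed path from $i$ to $j$. When a single pair $i\ne j$ is under discussion, $d$ means $d(i,j)$. We assume it finite, since otherwise all the entries considered vanish. We also write $x_+=\max\{x,0\}$.

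The digraph is *balanced* if $\sum_bw_{ab}=\sum_bw_{ba}$ for all $a$. Equivalently,
$$\sum_{a,b}w_{ab}(\chi_a-\chi_b)=0\qquad\text{for every }\chi\in\mathbb R^V. \tag{1.2}$$
In that case $W$ is a nonnegative combination of adjacency matrices of directed cycles. Undirected graphs and Eulerian digraphs are balanced.

## 2. Functions of a directed graph Laplacian

For $s,t>0$ define
$$p_t(i,j)=(e^{-tL})_{ij},\qquad R_s=s(sI+L)^{-1}=\int_0^\infty se^{-st}e^{-tL}\,dt .$$
The matrices $e^{-tL}$ and $R_s$ are row stochastic. They are doubly stochastic if $G$ is balanced.

Zero is a semisimple eigenvalue of $L$, and all other eigenvalues have positive real part [1, Section 2]. Hence the scalar integral formulas below, which may be differentiated in the open right half-plane, carry over to $L$. In particular,
$$L^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty (I-R_s)\,s^{\alpha-1}\,ds,\qquad 0<\alpha<1. \tag{2.1}$$

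By a *Bernstein function* we mean a function
$$f(x)=bx+\int_0^\infty(1-e^{-tx})\,d\mu(t),$$
where $b\ge0$ and $\mu$ is a positive measure with $\int\min\{1,t\}\,d\mu<\infty$; see [10]. Examples are $x^\alpha$, for which $b=0$ and $d\mu=\alpha t^{-1-\alpha}dt/\Gamma(1-\alpha)$, and $1-e^{-tx^\alpha}$ for $0<\alpha\le1$. For $i\ne j$,
$$|f(L)_{ij}|=b\,w_{ij}+\int_0^\infty p_t(i,j)\,d\mu(t). \tag{2.2}$$
This formula is also the starting point of [11].

**Lemma 2.1.** *Let $i\notin S\subset V$, and suppose that $\sum_{j\in S}p_t(i,j)\le a\min\{1,\lambda t\}$ for all $t>0$. Then $\sum_{j\in S}|f(L)_{ij}|\le2af(\lambda)$ for every Bernstein function $f$.*

*Proof.* Letting $t\to0$ gives $\sum_{j\in S}w_{ij}\le a\lambda$. Now use (2.2) and $\min\{1,x\}\le2(1-e^{-x})$. ∎

## 3. Decay bounds for fractional Laplacians

Throughout this section $0<\alpha<1$.

### 3.1 Arbitrary directed networks

The general case is elementary. It rests on the binomial expansion used in [1] to construct the fractional random walk.

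**Proposition 3.1.** *For every digraph, node $i$, integer $d\ge1$ and Bernstein function $f$,*
$$\sum_{j:\,d(i,j)\ge d}|(L^\alpha)_{ij}|\le\Delta^\alpha\prod_{k=1}^{d-1}\Big(1-\frac\alpha k\Big)\le\Big(\frac\Delta d\Big)^\alpha,\qquad \sum_{j:\,d(i,j)\ge d}|f(L)_{ij}|\le2f\Big(\frac\Delta d\Big).$$
*The first inequality is an equality for the single entry $(0,d)$ of the directed path $0\to1\to\dots\to d$ with weights $\Delta$.*

*Proof.* Write $L=\Delta(I-P)$. Then $P$ is stochastic, and $(P^k)_{ij}=0$ for $k<d(i,j)$. The eigenvalues of $P$ of modulus one are semisimple, so
$$L^\alpha=\Delta^\alpha\Big(I-\sum_{k\ge1}b_kP^k\Big),\qquad b_k=\frac\alpha k\prod_{l=1}^{k-1}\Big(1-\frac\alpha l\Big). \tag{3.1}$$
Since $\sum_kb_k=1$, induction gives $\sum_{k\ge d}b_k=\prod_{k<d}(1-\alpha/k)$. This proves the first inequality. On the path, $(P^k)_{0d}=1$ for all $k\ge d$, so equality holds. The second inequality follows from $1-\alpha/k\le(1+1/k)^{-\alpha}$.

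Finally, $e^{-tL}$ is the expectation of $P^N$, where $N$ is Poisson with mean $\Delta t$. By Markov's inequality, $\sum_{j:\,d(i,j)\ge d}p_t(i,j)\le\min\{1,\Delta t/d\}$. Apply Lemma 2.1. ∎

**Example 3.2.** Bounded weights alone imply no decay. Take the layer $\{i\}$, then $d-1$ layers of $n$ nodes each, then the layer $\{j\}$. Join each layer to the next by all possible arcs, with weight one. Then
$$(R_s)_{ij}=\Big(\frac n{n+s}\Big)^{d-1}\frac1{1+s}.$$
By (2.1), $|(L^\alpha)_{ij}|\to1$ as $n\to\infty$, for every $d$.

### 3.2 Balanced networks

Let $u$ be column $j$ of $R_s$. Then $u\ge0$, $u_i>0$, and
$$su_a=\sum_bw_{ab}(u_b-u_a)\qquad(a\ne j). \tag{3.2}$$

**Lemma 3.3.** *Let $G$ be any digraph and $\Sigma=\sum_au_a$. For each $0\le k<d$ there is a node $a$ with $d(a,j)=k$ and $u_a>u_i$. Moreover,*
$$u_i\le\frac\Sigma{d+1},\qquad su_i\le\frac{w\Sigma}{d^2}.$$

*Proof.* Put $m_k=\max\{u_a:d(a,j)\ge k\}$ and $U_k=\sum_{d(a,j)=k}u_a$. Let $1\le k\le d$, and let $a$ attain $m_k\ge u_i$. An out-neighbour $b$ of $a$ with $u_b>m_k$ must have $d(b,j)=k-1$, and hence $u_b\le m_{k-1}$. So (3.2) gives
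$$0<sm_k\le w\sum_{d(b,j)=k-1}(u_b-m_k)_+\le w\Big(1-\frac{m_k}{m_{k-1}}\Big)U_{k-1}.$$
Thus $m_{k-1}>m_k$, and $m_{k-1}$ is attained at distance exactly $k-1$. This proves the first assertion, and with it $\Sigma\ge(d+1)u_i$.

Dividing the display by $m_k$ gives $1/m_k-1/m_{k-1}\ge s/(wU_{k-1})$. Summing and using Cauchy–Schwarz,
$$\frac1{u_i}\ge\frac1{m_d}\ge\frac sw\sum_{k=0}^{d-1}\frac1{U_k}\ge\frac{sd^2}{w\Sigma}.\qquad∎$$

The next lemma takes the size of the asymmetry into account. It combines a truncation and iteration in the style of Stampacchia [12] with the series estimate for disjoint cuts of Nash-Williams [8].

**Lemma 3.4.** *If $G$ is balanced, then $su_i\le125\,(w+\delta d)/d^3$.*

*Proof.* Fix $0<\lambda<u_i$. Set
$$v=(u-\lambda)_+,\qquad r(a)=\min\{d(a,j),d\},\qquad F_k=\sum_{r(a)=k}v_a,\qquad T_k=\sum_{q\ge k}F_q .$$
By Lemma 3.3, $F_k>0$ for $0\le k\le d$. By balance, $T_0\le1$.

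Let $0=\eta_0\le\eta_1\le\dots\le\eta_d$, and put $e_q=\eta_q-\eta_{q-1}$, $\phi_a=\eta_{r(a)}$ and $g_a=\phi_av_a$. If $a\ne j$ and $v_a>0$, then (3.2) gives $s\lambda\le\sum_bw_{ab}(v_b-v_a)$. Multiplying by $\phi_a^2v_a$ and summing,
$$s\lambda\sum_q\eta_q^2F_q\le\sum_{a,b}w_{ab}\,g_a(g_b-g_a)+\sum_{a,b}w_{ab}\,v_av_b\,\phi_a(\phi_a-\phi_b).$$
The first sum on the right is at most $\frac12\sum w_{ab}(g_b^2-g_a^2)$, which is zero by (1.2).

In the second sum, an unordered pair with $r(a)>r(b)$ contributes
$$v_av_b(\phi_a-\phi_b)(w_{ab}\phi_a-w_{ba}\phi_b).$$
If $r(a)\ge r(b)+2$, then $w_{ab}=0$ and this is nonpositive. If $r(a)=q$ and $r(b)=q-1$, the last factor is at most $we_q+\delta\eta_{q-1}$. Therefore
$$s\lambda\sum_q\eta_q^2F_q\le\sum_{q=1}^dF_{q-1}F_q\,e_q\,(we_q+\delta\eta_{q-1}). \tag{3.3}$$

Given $0\le k<k+\ell\le d$, put $\mathcal R=\sum_{q=k+1}^{k+\ell}(F_{q-1}F_q)^{-1}$. Choose $e_q=(\mathcal RF_{q-1}F_q)^{-1}$ for $k<q\le k+\ell$, and $e_q=0$ otherwise. With $\varepsilon=(w+\delta d)/(s\lambda)$, inequality (3.3) yields $T_{k+\ell}\le\varepsilon/\mathcal R$.

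The choice $k=d-1$, $\ell=1$ gives $\varepsilon F_{d-1}\ge1$. For general $k$ and $\ell$ we have $\sum_{q=k+1}^{k+\ell}\sqrt{F_{q-1}F_q}\le T_k$, so convexity of $x^{-2}$ gives $\mathcal R\ge\ell^3/T_k^2$. Hence the numbers $y_n=(\varepsilon T_{d-n})^{1/3}$, $1\le n\le d$, satisfy
$$y_n\ge1,\qquad y_n^2\ge\ell\,y_{n-\ell}\quad(1\le\ell<n).$$

It follows that $y_n\ge n/5$. This is clear for $n\le5$. For $n\ge6$, induction with $\ell=\lfloor n/2\rfloor$ gives $y_n^2\ge\lfloor n^2/4\rfloor/5\ge n^2/25$. Taking $n=d$ we obtain $\varepsilon\ge d^3/125$. Let $\lambda\uparrow u_i$. ∎

**Theorem 3.5.** *Let $G$ be balanced, and put $\Lambda=\min\{w/d,\ 125(w/d^2+\delta/d)\}$. Then, for all $t>0$,*
$$|(L^\alpha)_{ij}|\le\frac4\pi\,\frac{\Lambda^\alpha}d,\qquad (e^{-tL^\alpha})_{ij}\le\frac{C_\alpha}d\min\{1,t\Lambda^\alpha\},$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Here $\Sigma=1$, so Lemmas 3.3 and 3.4 give $(R_s)_{ij}\le d^{-1}\min\{1,\Lambda/s\}$. Consequently
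$$\int_0^\infty(R_s)_{ij}\,s^{\alpha-1}\,ds\le\frac{\Lambda^\alpha}{\alpha(1-\alpha)\,d}. \tag{3.4}$$
The first bound follows from (2.1) and $\sin\pi\alpha\le4\alpha(1-\alpha)$.

For the second, recall that $e^{-x^\alpha}$ is the Laplace transform of a bounded probability density on $(0,\infty)$ that is $O(\tau^{-1-\alpha})$ at infinity [2, Sections XIII.6 and XVII.6]. By scaling, $e^{-tL^\alpha}=\int_0^\infty e^{-\tau L}\varrho_t(\tau)\,d\tau$, where, for a constant $A_\alpha$,
$$\varrho_t(\tau)\le\frac{A_\alpha t}{(t^{1/\alpha}+\tau)^{1+\alpha}}=\frac{A_\alpha t}{\Gamma(1+\alpha)}\int_0^\infty e^{-s(t^{1/\alpha}+\tau)}s^\alpha\,ds .$$
Integrating against $p_\tau(i,j)$ gives
$$(e^{-tL^\alpha})_{ij}\le\frac{A_\alpha t}{\Gamma(1+\alpha)}\int_0^\infty(R_s)_{ij}\,e^{-st^{1/\alpha}}s^{\alpha-1}\,ds .$$
Dropping the exponential and using (3.4) gives the bound $C_\alpha t\Lambda^\alpha/d$. Using $(R_s)_{ij}\le1/d$ instead gives $C_\alpha/d$. ∎

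**Corollary 3.6.** *Let $G$ be strongly connected, not necessarily balanced, and let $\xi>0$ satisfy $\xi^TL=0$. Then*
$$|(L^\alpha)_{ij}|\le\frac4\pi\,\frac{\xi_j}{\min_a\xi_a}\,\frac{w^\alpha}{d^{1+\alpha}}.$$

*Proof.* From $\xi^TR_s=\xi^T$ we get $\Sigma\le\xi_j/\min_a\xi_a$. Use Lemma 3.3 and integrate as in (3.4). ∎

## 4. Decay bounds for the heat kernel

In this section $G$ is balanced. Fix $i$ and put $u_a(t)=p_t(i,a)$. This is a probability vector, and
$$\dot u_a=\sum_bw_{ba}(u_b-u_a). \tag{4.1}$$
No arc leaves the set of nodes reachable from $i$, so by balance none enters it. We discard all other nodes.

### 4.1 Arbitrary weights

We first recall the undirected result.

**Theorem 4.1** (Gollin et al. [5, Theorem 1.1]). *In a connected undirected graph, place a unit mass at $i$ and repeatedly replace the masses at the two ends of an edge by their mean. The mass at $j$ never exceeds $1/(d+1)$.*

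The semigroup of a single edge is a convex combination of the identity and the averaging map of that edge. By the Lie–Trotter formula, therefore,
$$p_t(i,j)\le\frac1{d+1}\qquad\text{if $G$ is undirected.} \tag{4.2}$$

This fails on long directed cycles. From [5] we borrow the idea of bounding the masses of all sets of nodes at once. We use a different set function, and cycles take the place of edges.

**Theorem 4.2.** *On every balanced digraph, $p_t(i,j)\le d^{-1/2}$ for all $t>0$.*

*Proof.* Put $r(a)=d(i,a)$ and $\omega_a=1/(2\sqrt{r(a)})$, with $\omega_i=\infty$. For $S\subset V$ let
$$u(S)=\sum_{a\in S}u_a,\qquad Q(S)=\Big(1-\sum_{a\in S}\omega_a\Big)_+^2 .$$
We claim that $u(S)+Q(S)\le1$ for all $S$ at all times. The choice $S=\{j\}$ then gives $u_j\le2\omega_j=d^{-1/2}$.

The claim holds at time zero. If it fails later, then for some $\epsilon>0$ there is a first time $t>0$ at which $u(S)+Q(S)=1+\epsilon(1+t)$ for some $S$. At that time $\frac{d}{dt}u(S)\ge\epsilon$. Also $Q(S)>0$, so $x=\sum_{a\in S}\omega_a<1$ and $i\notin S$. Put $X=1-x$.

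The set $S$ maximizes $u+Q$. Comparing it with $S\cup\{b\}$ and $S\setminus\{a\}$ gives
$$u_b\le X^2-(X-\omega_b)_+^2\quad(b\notin S),\qquad u_a\ge(X+\omega_a)^2-X^2\quad(a\in S). \tag{4.3}$$

Decompose $W$ into directed cycles. A cycle contained in $S$ contributes nothing to $\frac d{dt}u(S)$. By (4.1), the contribution of any other cycle telescopes to a sum of terms $u_b-u_a$, one for each maximal run of the cycle inside $S$. Here $b\notin S$ precedes the run, and $a$ is its last node. To reach a contradiction it suffices to show that $u_b\le u_a$.

Along an arc, $r$ increases by at most one. So the run meets every level $k$ with $r(b)<k\le r(a)$, and
$$\frac1{\omega_a}-\frac1{\omega_b}=2\sqrt{r(a)}-2\sqrt{r(b)}\le\sum_{r(b)<k\le r(a)}\frac2{\sqrt k}\le4x .$$
Hence $X/\omega_a-X/\omega_b\le4x(1-x)\le1$.

If $\omega_b\le X$, this reads $X(\omega_b-\omega_a)\le\omega_a\omega_b$, and (4.3) gives
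$$u_b-u_a\le2X(\omega_b-\omega_a)-\omega_a^2-\omega_b^2\le0 .$$
If $\omega_b>X$, then $X/\omega_a<2$, and (4.3) gives $u_b-u_a\le2X^2-(3X/2)^2<0$. ∎

### 4.2 Bounded weights

We now show that mass needs time to travel, even when the degrees are arbitrarily large. Rescale time so that $w=1$. Fix $t>0$ and put
$$M_k=\max\{u_a(\tau):\ 0\le\tau\le t,\ d(i,a)\ge k\},$$
with $M_k=0$ if there is no such node. By (4.1), $\dot u_a\le1$, so $M_k\le t$ for $k\ge1$.

We treat two cases together. In case (U), $G$ is undirected and $m=1$. In case (B), $G$ is any balanced digraph and $m=\sqrt k$.

**Lemma 4.3.** *Let $K=10^{10}$ and $B=Kt\,(m/k)^3$. If $k/m\ge96$ and $M_k\le B$, then $M_{2k}\le B/8$.*

*Proof.* We measure the mass lying above a family of linear barriers and compare it with an explicit supersolution. Set
$$\beta=\frac Bk,\qquad\sigma=m\beta,\qquad\nu=\frac k{48m}\ge2,\qquad\kappa=16\nu^{-4}+\kappa',$$
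where $\kappa'=0$ in case (U) and $\kappa'=16/(m^2\nu)$ in case (B). Note that
$$\sigma\nu^4=Kt/48^4\ge1152\,t. \tag{4.4}$$

Let $r(a)=\min\{d(i,a),2k\}$ and $U=\{a:r(a)\ge k\}$. Define
$$\Phi(z)=\frac1\sigma\int_0^\sigma(z-y)_+\,dy,\qquad\text{so that}\qquad\Phi'(z)=\min\{z_+/\sigma,1\}.$$
For integers $n\ge0$ and $0\le\tau\le t$, put
$$H_n(\tau)=\sum_{a\in U}\Phi(z_a),\qquad z_a=u_a(\tau)-\beta(2k-r(a))-\kappa\tau-3n\sigma .$$
Then $H_n(0)=0$ and $H_0\le1$. Only finitely many $H_n$ are not identically zero.

*Step 1: the flux.* Fix $n\ge1$ and $\tau$. Put $\theta_a=\Phi'(z_a)$ on $U$ and $\theta_a=0$ elsewhere. Define
$$\Theta=\sum_a\theta_a,\qquad A=\sum_{a\in U,\ |z_a|<2\sigma}\theta_a,$$
$$N=\#\{a\in U:z_a>-2\sigma\},\qquad Z=\#\{a\in U:|z_a|<2\sigma\}.$$
Then $A\le\min\{\Theta,Z\}$. By (4.1),
$$\dot H_n=J-\kappa\Theta,\qquad J=\sum_{a,b}w_{ba}\theta_a(u_b-u_a).$$
We claim that
$$J\le\sigma AZ\ \text{ in case (U)},\qquad J\le\sigma AZ+\beta N\Theta/m\ \text{ in case (B)}. \tag{4.5}$$

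Since $M_k\le B$, we have $z_a\le0$ when $r(a)=k$. So if $\theta_a>0$, then $r(a)>k$, every in-neighbour $b$ of $a$ lies in $U$, and
$$u_b-u_a=z_b-z_a+\beta\,(r(a)-r(b)). \tag{4.6}$$

In case (U), $J$ is the sum of $w_{ab}(\theta_a-\theta_b)(u_b-u_a)$ over edges, labelled so that $\theta_a>\theta_b$. Such an edge has $z_a>0$, $z_b<\sigma$ and $z_b<z_a$. By (4.6), its term is positive only if $z_a-z_b<\sigma$. Then $|z_a|,|z_b|<2\sigma$, and the term is at most $\sigma\theta_a$. This proves (4.5) in case (U).

In case (B), call a level $q$ *heavy* if more than $N/m$ of the nodes counted by $N$ have $r=q$. There are at most $m$ heavy levels. For $a\in U$, let $\zeta_a$ be the number of heavy levels below $r(a)$, and set
$$y_a=z_a-\beta\zeta_a\in[z_a-\sigma,\,z_a].$$
Put $\chi_a=(y_a)_+$ on $U$ and $\chi_a=0$ elsewhere. Let $\iota_{ba}=1$ if $r(a)=r(b)+1$ and the level $r(b)$ is not heavy, and $\iota_{ba}=0$ otherwise.

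Every arc $b\to a$ within $U$ satisfies $r(a)-r(b)\le\zeta_a-\zeta_b+\iota_{ba}$. So, when $\theta_a>0$, (4.6) gives
$$u_b-u_a\le y_b-y_a+\beta\iota_{ba}. \tag{4.7}$$

Next, for $a\in U$ and every real $x$,
$$\theta_a(x-y_a)\le x_+-\chi_a+\theta_a(1-\theta_a)(\sigma-|x|). \tag{4.8}$$
Indeed, $x_+-\theta_ax\ge\theta_a(1-\theta_a)|x|$, so it suffices to check that $\chi_a-\theta_ay_a\le\sigma\theta_a(1-\theta_a)$. If $\theta_a=0$ then $y_a\le0$, and if $\theta_a=1$ then $y_a\ge0$; in both cases the two sides vanish. Otherwise $z_a=\sigma\theta_a$, and the inequality follows from $-\sigma(1-\theta_a)\le y_a\le\sigma\theta_a$.

We deduce that every arc $b\to a$ satisfies
$$\theta_a(u_b-u_a)\le\chi_b-\chi_a+\beta\theta_a\iota_{ba}\mathbf 1_{\{z_b>-2\sigma\}}+\sigma\theta_a\mathbf 1_{\{|z_a|,\,|z_b|<2\sigma\}}, \tag{4.9}$$
where the last two terms are read as zero if $\theta_a=0$. There are three cases.

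- If $\theta_a=0$, then $\chi_a=0$ and (4.9) is trivial.
- If $\theta_a>0$ and $z_b\le-2\sigma$, use (4.7), and then (4.8) with $x=y_b+\beta\le-\sigma$.
- If $\theta_a>0$ and $z_b>-2\sigma$, use (4.7), and then (4.8) with $x=y_b$. The last term of (4.8) is positive only if $0<z_a<\sigma$ and $|y_b|<\sigma$, and the latter forces $|z_b|<2\sigma$.

Multiply (4.9) by $w_{ba}\le1$ and sum over all arcs. The terms in $\chi$ cancel by (1.2). For each $a$, at most $N/m$ nodes $b$ have both $\iota_{ba}=1$ and $z_b>-2\sigma$. This proves (4.5) in case (B).

*Step 2: counting.* The function $\Phi(z+3\sigma)-\Phi(z)$ is nonnegative and nondecreasing, and equals $\sigma/2$ at $z=-2\sigma$. Also
$$\Phi(z+3\sigma)-2\Phi(z)+\Phi(z-3\sigma)=\frac1\sigma\int_0^\sigma(3\sigma-|z-y|)_+\,dy$$
is nonnegative, and is at least $\sigma/2$ for $|z|\le2\sigma$. Therefore
$$\sigma N\le2(H_{n-1}-H_n),\qquad\sigma Z\le2(H_{n-1}-2H_n+H_{n+1}). \tag{4.10}$$

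*Step 3: comparison.* Let
$$h_n(\tau)=c(\tau)(\nu-n)_+^4,\qquad c(\tau)=(\nu^4-576\tau/\sigma)^{-1}.$$
Then $\dot c=576c^2/\sigma$. By (4.4), $\nu^{-4}\le c\le2\nu^{-4}$ on $[0,t]$. We claim that $H_n\le h_n$ on $[0,t]$ for all $n$.

If not, then for some $\epsilon>0$ there is a first time $\tau\in(0,t]$ at which $H_n=h_n+\epsilon(1+\tau)$ for some $n$. We have $n\ge1$, because $H_0\le1\le h_0$. At that time $\dot H_n\ge\dot h_n+\epsilon$, and $H_{n\pm1}-H_n\le h_{n\pm1}-h_n$.

Write $X=(\nu-n)_+$. Then $h_{n-1}-h_n\le4c\nu^3$ and $h_{n-1}-2h_n+h_{n+1}\le c(12X^2+2)$. So (4.10) gives
$$\sigma N\le16/\nu,\qquad\sigma Z\le24cX^2+8\nu^{-4}.$$
In case (B), the first of these implies $\beta N/m\le\kappa'$. In both cases, (4.5) now yields
$$\dot H_n\le A\,(\sigma Z-16\nu^{-4})\le Z\,(\sigma Z-16\nu^{-4})_+\le\frac{(\sigma Z-8\nu^{-4})_+^2}\sigma\le\frac{576c^2X^4}\sigma=\dot h_n .$$
This is a contradiction, so the claim holds.

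Take $n=\lceil\nu\rceil\le3\nu/2$. Then $H_n=0$ on $[0,t]$, and therefore
$$M_{2k}\le3n\sigma+\kappa t\le\tfrac3{32}B+\kappa t .$$
By (4.4), $16\nu^{-4}t\le\sigma/72\le B/6912$. Also $\kappa't\le768B/K$. Hence $\kappa t\le B/32$, and $M_{2k}\le B/8$. ∎

**Theorem 4.4.** *There is an absolute constant $C$ such that, for all $t>0$,*
$$p_t(i,j)\le\frac C{\sqrt d}\min\Big\{1,\frac{wt}d\Big\}\qquad\text{if $G$ is balanced,}$$
$$p_t(i,j)\le\frac Cd\min\Big\{1,\frac{wt}{d^2}\Big\}\qquad\text{if $G$ is undirected.}$$

*Proof.* Take $w=1$. Let $\gamma=3$ in case (U) and $\gamma=3/2$ in case (B), so that $(k/m)^3=k^\gamma$. We show by induction that $M_k\le Kt/k^\gamma$ whenever $k$ is a power of two.

This holds for $k=1$; assume it for $k$. If $k/m<96$, then $(2k)^\gamma\le8\cdot96^3<K$, and the bound $M_{2k}\le t$ suffices. Otherwise Lemma 4.3 gives $M_{2k}\le Kt/(8k^\gamma)\le Kt/(2k)^\gamma$.

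Choosing $k\le d<2k$, we get $p_t(i,j)\le8Kt/d^\gamma$. Combine this with Theorem 4.2 or with (4.2). One may take $C=10^{11}$. ∎

Lemma 2.1 now gives the following.

**Corollary 4.5.** *For every Bernstein function $f$,*
$$|f(L)_{ij}|\le\frac{2C}{\sqrt d}\,f\Big(\frac wd\Big)\ \text{ if $G$ is balanced},\qquad|f(L)_{ij}|\le\frac{2C}d\,f\Big(\frac w{d^2}\Big)\ \text{ if $G$ is undirected}.$$

In particular, on undirected graphs
$$(e^{-tL^\alpha})_{ij}\le\frac{2C}d\big(1-e^{-t(w/d^2)^\alpha}\big),$$
with the same constant for all $\alpha\in(0,1]$. On balanced digraphs the behaviour changes at $\alpha=1$. The worst case over all times has order $1/d$ for each $\alpha<1$, but order $1/\sqrt d$ for $\alpha=1$, as Theorem 3.5 and the next section show.

## 5. Sharpness: paths, cycles and their blow-ups

The lower bounds come from the two simplest graphs. To reach short times we replace their nodes by layers, as in the polynomially growing examples of Wojciechowski [13].

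**Proposition 5.1.** *Fix $d\ge1$, $w>0$, $0\le\delta\le w$, $0<\alpha<1$ and $t>0$. Each inequality below holds for some graph of the stated class, with weights at most $w$, and some pair of nodes at distance $d$.*

1. *Balanced, with $|w_{ab}-w_{ba}|\le\delta$: $\ |(L^\alpha)_{ij}|\ge c_\alpha d^{-1}(w/d^2+\delta/d)^\alpha$, where $c_\alpha>0$ depends only on $\alpha$.*
2. *Balanced: $\ p_t(i,j)\ge\frac1{2e}\,d^{-1/2}\min\{1,wt/d\}$.*
3. *Undirected: $\ p_t(i,j)\ge\frac1{32}\,d^{-1}\min\{1,wt/d^2\}$.*

*Proof.* Put $D=d+1$. The undirected path on $0,\dots,d$ with unit weights has
$$p_\tau(0,d)=\frac1D\Big(1+2\sum_{k=1}^d(-1)^k\cos^2\!\Big(\frac{\pi k}{2D}\Big)e^{-\lambda_k\tau}\Big),\qquad\lambda_k=4\sin^2\frac{\pi k}{2D}.$$
The terms of the sum alternate and decrease in modulus, and $\lambda_1\ge4/D^2$. Hence
$$p_\tau(0,d)\ge\frac1{2D}\qquad(\tau\ge D^2). \tag{5.1}$$
By (2.2), the path with weights $w$ therefore satisfies
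$$|(L^\alpha)_{0d}|\ge\frac{w^\alpha D^{-1-2\alpha}}{2\Gamma(1-\alpha)}.$$

If $\delta>0$, consider also the directed cycle on $0,\dots,d$ with weights $\delta$. By (3.1) and the inequality $1-\alpha/l\ge(1-1/l)^\alpha$ for $l\ge2$,
$$|(L^\alpha)_{0d}|\ge\delta^\alpha b_d\ge\alpha(1-\alpha)\,\delta^\alpha d^{-1-\alpha}.$$
The better of these two examples proves (1).

For (2) and (3), take $w=1$. Replace each node of the path or cycle by $n$ copies, and each arc by all $n^2$ arcs between the corresponding copies, keeping the weight. The projection of the walk to the original graph runs $n$ times faster. By symmetry, the heat kernel from a copy of $0$ to a copy of $d$ is $n^{-1}p_{nt}(0,d)$, where $p$ refers to the original graph.

For the path take $n=\lceil D^2/t\rceil$. Then (5.1) gives the lower bound $1/(2nD)$, which proves (3).

For the cycle take $n=\lceil d/t\rceil$ and weights $d/(nt)\le1$. The number of jumps by time $t$ is Poisson with mean $d$. So the entry is at least $d^de^{-d}/(n\,d!)\ge1/(ne\sqrt d)$, which proves (2). ∎

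Thus Theorems 4.2 and 4.4 and the bound on $L^\alpha$ in Theorem 3.5 all have the optimal order. The bound on $e^{-tL^\alpha}$ in Theorem 3.5 has the optimal order at both ends of the time axis. Indeed, the entry has slope $|(L^\alpha)_{ij}|$ at $t=0$, and on the path and the cycle it tends to $1/(d+1)$ as $t\to\infty$.

## 6. Applications

### 6.1 Fractional random walks

The walk of [1] has transition probabilities $P^{(\alpha)}_{ij}=|(L^\alpha)_{ij}|/(L^\alpha)_{ii}$ for $j\ne i$.

**Corollary 6.1.** *If $G$ is balanced, $0<\alpha<1$ and $\Lambda$ is as in Theorem 3.5, then*
$$P^{(\alpha)}_{ij}\le\frac8{\pi d}\Big(\frac\Lambda{2\deg(i)}\Big)^\alpha .$$

*Proof.* Let $u$ be column $i$ of $R_s$. Since $u_b\le1-u_i$ for $b\ne i$,
$$(s+\deg(i))\,u_i=s+\sum_bw_{ib}u_b\le s+\deg(i)(1-u_i).$$
Thus $1-u_i\ge\deg(i)/(s+2\deg(i))$. By (2.1), $(L^\alpha)_{ii}\ge\frac12(2\deg(i))^\alpha$. Now apply Theorem 3.5. ∎

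### 6.2 Consensus with switching weights

Consider the consensus protocol $\dot x=-L(\tau)x$. Suppose that the weights are piecewise continuous in time, balanced at each instant, and supported on the arcs of a fixed digraph in which distances are measured.

The coefficient of $x_j(0)$ in $x_a(\tau)$ solves (4.1) on the reversed digraph, started from $j$. The proofs of Theorem 4.2 and Lemma 4.3 use the weights only at a single instant, so they remain valid with left derivatives.

Hence the influence of agent $j$ on agent $i$ never exceeds $d^{-1/2}$, under any such switching schedule. If the weights stay below $w$, the influence at time $t$ is at most $Cwt/d^{3/2}$. If they are also symmetric, it is at most $Cwt/d^3$.

## 7. Conclusions

The decay estimates of [1] extend to all digraphs with the sharp exponent $\alpha$. On balanced digraphs the degrees drop out, and the sharp exponent passes from $1+\alpha$ to $1+2\alpha$ as the asymmetry falls to order $w/d$. For bounded weights, the worst-case heat kernel is determined at every time, up to absolute constants, for balanced digraphs and for undirected graphs.

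Two questions remain open. We have not determined how the worst-case heat kernel interpolates between these two classes as $\delta$ varies. We have also not found the optimal constants: the one in Theorem 4.4 is far too large for numerical use, while that in Theorem 4.2 is within a factor $e$ of the best possible.
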